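# The limits of plug-in spectral testing in populations of networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral two-sample tests for networks standardize the difference of two mean adjacency matrices by estimated edge variances. Their guarantees are often stated for every estimate of a given entrywise accuracy. We determine how weak such a condition can be. The networks have $n$ nodes and independent bounded edge weights with variances bounded away from zero, and both sample sizes are at least a power of $n$. Under the null hypothesis, with high probability, relative errors of size $\varepsilon\le1/2$ can move the spectrum exactly onto any ordered zero-sum vector within distance $\varepsilon\sqrt n/\mathrm{polylog}\,n$. For $\varepsilon\le n^{-1/2}/\mathrm{polylog}\,n$ we find the asymptotic shape of the attainable set. If $n\varepsilon\to\infty$, every nonrandomized eigenvalue test whose size with the true variances stays away from zero has worst-case size tending to one. The third-order trace statistic of Chen et al. is unaffected precisely when $n\varepsilon\to0$. Its tolerance is therefore of optimal order, but the $o_p(1)$ condition stated for it is not sufficient. Any eigenvalue test valid under that condition has trivial power when the mean squared difference of the edge means is below $1/(m\,\mathrm{polylog}\,n)$, where $m$ is the smaller sample size.

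## 1. Introduction

This paper concerns the comparison of two samples of networks on a common set of $n$ nodes, such as brain networks of patients and of controls. A spectral test averages the adjacency matrices in each group, standardizes the difference entry by entry, and examines the eigenvalues. The variances needed for the second step are unknown. It is therefore desirable to have a guarantee that covers every sufficiently accurate estimate of them.

Chen, Zhou and Lin (2019) state a guarantee of this kind for the largest singular value, under an entrywise error of $o_p(n^{-2/3})$. Chen, Josephs, Lin, Zhou and Kolaczyk (2020) use the trace of the third power. They state that an error of $o_p(1)$ suffices, and present this as an advantage of their statistic. For one network, Fu, Hu and Keita (2024) state a limit theorem for the third-order trace under an $o_p(n^{-1/4})$ error and a further trace condition. Hu, Chen and Zhu (2026) analyze the block-average estimate in stochastic block models, and point out that entrywise factors cannot be pulled out of a trace. Each of these works gives sufficient conditions for particular statistics.

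We ask how much error *any* function of the eigenvalues can tolerate. We work with dense networks and polynomially growing sample sizes (Assumption 1 below). In this setting the answer is $1/n$, with no logarithmic gap. The third-order trace attains this order, and both of the two-sample conditions above are insufficient. For errors between $n^{-1+\delta}$ and $1/2$, we also determine, up to logarithmic factors, how far the spectrum must be from the semicircle law for a valid test to detect it.

The lower bounds come from a construction that prescribes all $n$ eigenvalues at once by slightly rescaling the entries. Exactness is essential, since a test need not be continuous. We know of no earlier result of this kind, but several ingredients have precedents. The strong spectral property (Barrett et al., 2017; Fallat et al., 2022) gives local solvability of inverse eigenvalue problems through a condition on commuting matrices, and Lemma 5 is a quantitative relative. Verifying our condition requires that the matrices commuting with a perturbed Wigner matrix be spread out. This is in the spirit of Kashin (1977) for random subspaces and of Rudelson and Vershynin (2016) for single eigenvectors. We also prove a variance bound for distances in the space of spectra. Such bounds are standard under a log-Sobolev inequality or convexity (Guionnet and Zeitouni, 2000), and neither is available here.

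Section 2 describes the spectra that a plug-in estimate can produce. Section 3 derives the consequences for testing, and Section 4 discusses their scope. Background and proofs are in the appendices.

## 2. The spectra that a plug-in estimate can produce

### 2.1. Model and plug-in error

For $u=1,2$ we observe independent, identically distributed symmetric matrices $A_u^{(1)},\dots,A_u^{(m_u)}$ with zero diagonal. All entries above the diagonals are independent. The entry $A^{(k)}_{u,ij}$ has law $F_{u,ij}$, mean $P_{u,ij}$ and variance $\Sigma_{u,ij}$. The null hypothesis is $H_0:F_1=F_2$. Put $m=\min(m_1,m_2)$. The following is assumed throughout.

**Assumption 1.** The weights lie in $[0,1]$. For constants $\sigma_0>0$ and $a\in(0,1]$, we have $\Sigma_{u,ij}\ge\sigma_0^2$ for $i\ne j$, and $m\ge n^a$.

Binary networks with link probabilities bounded away from 0 and 1 are included. With $\bar A_u$ the group averages, define
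$$
Z_{ij}=\frac{\bar A_{1,ij}-\bar A_{2,ij}}{\sqrt{n v_{ij}}},\qquad v_{ij}=\frac{\Sigma_{1,ij}}{m_1}+\frac{\Sigma_{2,ij}}{m_2},\qquad Z_{ii}=0 .
$$
Replacing $v_{ij}$ by an estimate $\hat v_{ij}$ gives
$$
\hat Z=Z\circ(J+H),\qquad H_{ij}=(v_{ij}/\hat v_{ij})^{1/2}-1,
$$
where $J$ is the all-ones matrix and $\circ$ is the entrywise product. We call $\max_{i\ne j}|H_{ij}|$ the *plug-in error*.

For binary networks with $P_{ij}$ bounded away from $0$, $1/2$ and $1$, this agrees with the usual notion up to constants. An error $\varepsilon$ in $\hat P_1,\hat P_2$ gives a plug-in error $O(\varepsilon)$. Conversely, under $H_0$, every small $H$ comes from some $\hat P_1=\hat P_2$ with error of the same order.

We write $\lambda(M)$ for the eigenvalues of $M$ in decreasing order, $|\cdot|$ for the Euclidean norm, and $L=\log n$. "With high probability" means with probability tending to one. Let $\mathcal H$ be the set of zero-sum vectors in $\mathbb R^n$, and let $\mathcal W\subset\mathcal H$ consist of the nonincreasing ones. Let $\gamma\in\mathcal W$ be the semicircle quantiles, with mass $(k-\frac12)/n$ to the right of $\gamma_k$. Our object of study is
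$$
\mathcal R(\varepsilon)=\{\lambda(Z\circ(J+H)):\ H=H^T,\ \max_{ij}|H_{ij}|\le\varepsilon\}\subset\mathcal W .
$$

### 2.2. Small errors

Let $\xi_k,\xi_k'$ be independent standard normal variables and let $e=\gamma/|\gamma|$. Define
$$
\zeta(g)=\sum_{k=1}^n g_k\xi_k\xi_k',\qquad h(g)=\mathrm E|\zeta(g)\zeta(e)|,
$$
$$
\mathcal K=\{d\in\mathcal H:\langle g,d\rangle\le h(g)\text{ for all }g\in\mathcal H\}.
$$
The convex body $\mathcal K$ depends only on $n$.

**Theorem 1.** *Assume $H_0$ and fix $\delta\in(0,1)$. With high probability, for all $0<\varepsilon\le n^{-1/2}L^{-11}$,*
$$
\mathcal W\cap\big(\lambda(Z)+(1-\delta)\varepsilon\sqrt n\,\mathcal K\big)\ \subset\ \mathcal R(\varepsilon)\ \subset\ \lambda(Z)+(1+\delta)\varepsilon\sqrt n\,\mathcal K .
$$
*Within $\mathcal H$, the circumradius of $\mathcal K$ is $1$, and its inradius tends to $(2/\pi)^{3/2}=0.507\ldots$*

The proof is in Appendix B.5, and its outline is as follows. The largest rate at which the eigenvalues of a matrix $M$ near $Z$ can move in direction $g$ is $\varepsilon\sum_{ij}|Z_{ij}G_{ij}|$. Here $G$ has the eigenvectors of $M$ and eigenvalues $g$. Since $M$ is chosen after seeing the data, this sum must be evaluated uniformly in $M$ and $g$. We do so by splitting $G$ into pieces of geometrically increasing rank. A continuation argument then reaches the target exactly.

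### 2.3. Larger errors

Larger errors can create outlying eigenvalues. These too can be prescribed, at a logarithmic cost.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Under $H_0$, with high probability, for all $0<\varepsilon\le1/2$,*
$$
\{\mu\in\mathcal W:|\mu-\lambda(Z)|\le\varepsilon\sqrt n\,L^{-C_0}\}\ \subset\ \mathcal R(\varepsilon).
$$

The proof is in Appendix B.6. The radius is optimal up to the logarithm, because $|\lambda(\hat Z)-\lambda(Z)|\le\varepsilon\|Z\|_F=(1+o_p(1))\varepsilon\sqrt n$.

## 3. Consequences for testing

A *spectral test* is a Borel function $\phi_n:\mathcal W\to[0,1]$, where $\phi_n(\lambda(\hat Z))$ is the probability of rejecting. At a given sequence of null distributions, its *worst-case size* is
$$
S_n(\varepsilon)=\mathrm E\sup_{\mu\in\mathcal R(\varepsilon)}\phi_n(\mu).
$$
By measurable selection (Kechris, 1995, Theorem 18.1), this is the supremum of the rejection probability over all estimates with plug-in error at most $\varepsilon$. The test is *$\varepsilon_n$-valid at level $\alpha$* if $\limsup S_n(\varepsilon_n)\le\alpha$. Our lower bounds use validity at just one null sequence. Proofs for this section are in Appendix C.

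**Remark 1.** The unfavorable estimates need no knowledge of the true variances. Take any pilot estimate with error at most $\varepsilon\le1/2$, and maximize $\phi_n$ over entrywise rescalings by factors in $[1-4\varepsilon,1+4\varepsilon]$, kept positive. The result has error at most $7\varepsilon$, and the search covers $\mathcal R(\varepsilon)$.

### 3.1. The third-order trace

Let $B$ be diagonal with independent uniform entries $\pm n^{-1/2}$. Chen et al. (2020) consider
$$
\theta=\mathrm{Tr}(Z+B)^3/\sqrt{15},\qquad\hat\theta=\mathrm{Tr}(\hat Z+B)^3/\sqrt{15}.
$$

**Proposition 1.** *Assume $H_0$ and $\varepsilon_n=O(1/n)$. Then*
$$
\sup_{\max|H_{ij}|\le\varepsilon_n}|\hat\theta-\theta|=\frac{6}{\pi\sqrt{15}}\,n\varepsilon_n+o_p(1).
$$
*The choice $H_{ij}=\varepsilon_n\,\mathrm{sign}(Z_{ij}(Z^2)_{ij})$, which does not depend on $B$, gives $\hat\theta=\theta+6n\varepsilon_n/(\pi\sqrt{15})+o_p(1)$.*

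Thus the normal limit of $\theta$ passes to every plug-in version if and only if $n\varepsilon_n\to0$. In particular, Theorems 2 and 5 of Chen et al. (2020), in the numbering of the arXiv version, fail as stated. A counterexample has $P_{ij}=1/4$, $m_1=m_2=\lceil\sqrt n\rceil$ and $\varepsilon_n=1/n$. Their proof treats the sum of the positive products $Z_{ik}Z_{kl}Z_{li}$ as $O_p(1)$, but that sum has order $n^{3/2}$.

**Remark 2.** Under $H_0$, let the estimate be independent of $B$ with vanishing error. Then $n^{-1}\sum_i((\hat Z^2)_{ii}-1)^2\to0$ in probability, so $\sqrt{15}\,\hat\theta=\mathrm{Tr}\,\hat Z^3+3\,\mathrm{Tr}B+o_p(1)$. The diagonal therefore acts asymptotically as external randomization, which our definition of a test allows.

### 3.2. A lower bound on the worst-case size

No other function of the eigenvalues tolerates a larger order of error.

**Theorem 3.** *Assume $H_0$, and let $\varepsilon_n\le1/2$ with $n\varepsilon_n\to\infty$. For any spectral tests $\phi_n$ and any $u\in(0,1]$,*
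$$
\liminf_n\mathrm P\{\phi_n(\lambda(Z))\ge u\}>0\quad\Longrightarrow\quad\liminf_n S_n(\varepsilon_n)\ge u .
$$
*In particular, a nonrandomized test whose size with the true variances stays away from zero has $S_n(\varepsilon_n)\to1$.*

This covers extreme eigenvalues, linear spectral statistics, eigenvalue gaps, and every combination of them. With $\varepsilon_n=n^{-3/4}$, it shows that an error of $o_p(n^{-2/3})$ cannot by itself justify a Tracy–Widom calibration.

### 3.3. A lower bound on the detectable signal

A test can regain validity by becoming conservative. The next result measures the power that it must give up.

**Theorem 4.** *Let $n^{-1+\delta}\le\varepsilon_n\le1/2$ for some $\delta>0$.*

*(i) If $\phi_n$ is $\varepsilon_n$-valid at level $\alpha$, then*
$$
\limsup_n\ \sup\{\phi_n(\mu):\mu\in\mathcal W,\ |\mu-\gamma|\le\tfrac12\varepsilon_n\sqrt n\,L^{-C_0}\}\le\alpha .
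$$
*If $\varepsilon_n\le n^{-1/2}L^{-11}$, the factor $L^{-C_0}$ can be removed.*

*(ii) The test that rejects when $|\lambda(\hat Z)-\gamma|>2\varepsilon_n\sqrt n$ has $S_n(\varepsilon_n)\to0$. For large $n$, it rejects for every plug-in error up to $\varepsilon_n$ whenever $|\lambda(Z)-\gamma|\ge7\varepsilon_n\sqrt n$.*

The quantity $n^{-1/2}|\lambda(Z)-\gamma|$ is the Wasserstein-2 distance between the spectrum and the discretized semicircle law. Up to the stated factors, valid tests detect a difference exactly when this distance exceeds the plug-in error.

**Corollary 1.** *Suppose $\phi_n$ is $\varepsilon_n$-valid at level $\alpha$ for every sequence $\varepsilon_n\to0$. Even if it is given the true variances, its asymptotic power is at most $\alpha$ against every sequence of alternatives with*
$$
\frac1{n^2}\sum_{i\ne j}(P_{1,ij}-P_{2,ij})^2\le\frac1{m\,L^{2C_0+3}} .
$$

For dense binary networks with $m_1=m_2$, Ghoshdastidar et al. (2020) give a non-spectral test that is consistent once the left side is much larger than $1/(mn)$. Validity under an $o_p(1)$ condition thus costs every spectral test a factor of nearly $n$ in squared separation.

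## 4. Discussion

Among eigenvalue tests, the third-order trace tolerates the largest possible order of plug-in error, and that order is $1/n$. Our results concern guarantees based on entrywise accuracy alone. A particular estimate with larger error may still work, but a proof must use how it depends on the data.

We have not treated sparse networks, bounded sample sizes, or tests that use eigenvectors. The powers of $\log n$ have not been optimized, and the best factor in Theorem 2 remains open.

## Appendix A. Background on random matrices

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle G,V\rangle=\mathrm{Tr}(GV)$. An *eigenbasis* of $M$ is an orthogonal matrix $O$ with $M=O\,\mathrm{diag}(\lambda(M))O^T$. Constants $c,C$ may change from line to line, and $n$ is always large.

Put $\hat k=\min(k,n+1-k)$. The quantiles satisfy $|\gamma|^2/n\to1$ and
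$$
\gamma_k-\gamma_{k+1}\ge\max\{\pi/n,\ cn^{-2/3}\hat k^{-1/3}\}.\tag{A.1}
$$

**Lemma 1** (Erdős et al., 2013; Ajanki et al., 2017). *Let $W$ be symmetric with zero diagonal. Suppose the entries of $\sqrt nW$ above the diagonal are independent and centered, with variance one and uniformly bounded moments of every order. For all $\delta,D>0$ and large $n$, with probability at least $1-n^{-D}$,*
$$
|\lambda_k(W)-\gamma_k|\le n^{\delta-2/3}\hat k^{-1/3}\quad\text{for all }k,
$$
*and all entries of all unit eigenvectors have modulus at most $n^{\delta-1/2}$. In particular, $|\lambda(W)-\gamma|\le Cn^{\delta-1/2}$. The same holds for the Gaussian orthogonal ensemble (GOE).*

Put $X=\sqrt nZ$. By Hoeffding's inequality, the variables $X_{ij}-\mathrm EX_{ij}$ are uniformly sub-Gaussian, so Lemma 1 applies to $Z-\mathrm EZ$. Under $H_0$, the Berry–Esseen theorem gives, for $i\ne j$,
$$
\sup_x|\mathrm P(X_{ij}\le x)-\Phi(x)|\le Cm^{-1/2}.\tag{A.2}
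$$

We also use the following facts.

1. For symmetric matrices, $|\lambda(M)-\lambda(M')|\le\|M-M'\|_F$ (Hoffman–Wielandt) and $|\lambda(M)-\lambda(M')|_\infty\le\|M-M'\|$ (Weyl).
2. If $Y$ is symmetric with independent centered entries, then $\mathrm E\|Y\|\le C\sqrt n\max(\mathrm EY_{ij}^4)^{1/4}$ (Latała, 2005). If also $|Y_{ij}|\le s$, then $\|Y\|\le Cs\sqrt n$ with probability at least $1-Ce^{-n}$ (Vershynin, 2018).
3. If $f$ is $\ell$-Lipschitz on $SO(N)$ in Frobenius norm, then $\mathrm P(|f-\mathrm Ef|>t)\le2e^{-cNt^2/\ell^2}$ under Haar measure (Meckes, 2019).
4. For a function $f$ of independent variables, $\mathrm{Var}f\le\sum_k\mathrm E(f^{(k)}-f)_+^2$, where $f^{(k)}$ has the $k$th variable resampled (Efron–Stein; see Boucheron et al., 2013).

## Appendix B. Proofs of theorems from Section 2

Throughout this appendix $H_0$ holds, and
$$
\beta=L^{-4},\qquad b=\lceil\beta n\rceil,\qquad\eta=L^{-10},\qquad\eta_0=L^{-20},\qquad\tau=L^{-400}.
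$$

### B.1. A Gaussian coupling

**Lemma 2.** *On an extended probability space there are a Haar orthogonal matrix $U$ and a symmetric matrix $I$, independent of $U$, with the following properties. The diagonal of $I$ is zero, and its entries above the diagonal are independent Bernoulli$(1-\tau)$. Whenever $I_{ij}=1$, we have $|X_{ij}|\ge\tau$. With high probability, $\|Z-U\mathrm{diag}(\gamma)U^T\|\le\eta_0$.*

*Proof.* Write $X_{ij}$ as the quantile transform of a uniform variable $V_{ij}$, and let $I_{ij}=\mathbf 1\{|V_{ij}-\frac12|>\tau/2\}$. On each of the two events $I_{ij}=1$ and $I_{ij}=0$, map the range of $V_{ij}$ increasingly onto $(0,1)$ with constant slope. The image $V'_{ij}$ is uniform and independent of $I_{ij}$. Let $\xi_{ij}=\Phi^{-1}(V_{ij}')$.

By (A.2), $|\Phi(X_{ij})-V_{ij}|=o(\tau)$. On $I_{ij}=1$ this gives $|X_{ij}|\ge\tau$, and also $|\Phi(X_{ij})-\Phi(\xi_{ij})|\le\tau$. If in addition $X_{ij}^2,\xi_{ij}^2\le\log(1/\tau)$, then $|X_{ij}-\xi_{ij}|\le\sqrt{2\pi\tau}$. These conditions fail with probability at most $C\sqrt\tau$. Hence Cauchy–Schwarz gives $\mathrm E(X_{ij}-\xi_{ij})^4\le C\tau^{1/4}$.

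Complete $(\xi_{ij}/\sqrt n)$ to a GOE matrix $W$ with an independent diagonal. Fact 2 gives $\mathrm E\|Z-W\|\le CL^{-25}$. Let $U$ be an eigenbasis of $W$ with independent random column signs, and apply Lemma 1 to $W$. ∎

### B.2. A uniform law for entries

For a symmetric matrix $T$ and a vector $g$, let
$$
F(T)=\frac1{n^2}\sum_{i,l}\exp(\mathrm i\,nT_{il}),\qquad\psi(g)=\mathrm Ee^{\mathrm i\zeta(g)}=\prod_k(1+g_k^2)^{-1/2}.
$$
Note that $|F(T)-F(T')|\le\|T-T'\|_F$. Call an orthonormal basis $(v_k)$ *local* if each $v_k$ is supported on at most $b$ consecutive coordinates. Write
$$
g_{\ge r}=(g_r,\dots,g_n),\qquad D_{<r}=\sum_{k<r}g_kv_kv_k^T,\qquad D=D_{<n+1}.
$$

**Lemma 3.** *Fix $K\ge1$. With high probability,*
$$
\big|F(Y+UDU^T)-\psi(g_{\ge r})\,F(Y+UD_{<r}U^T)\big|\le C_KL^{-1/2}
$$
*holds simultaneously for all integers $1\le r\le n/L^3$, all local bases, all symmetric $Y$ with $\mathrm{rank}\,Y\le2\beta r$ and $\|Y\|_F\le n$, and all $g$ such that $|g|_\infty\le n$ and*
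$$
K/\sqrt r\ge|g_r|\ge\dots\ge|g_n|,\qquad|g_{\ge r}|\le K,\qquad\Big|\sum_{k\ge r}g_k\Big|\le K\sqrt{n/L}.
$$

*Proof.* Constants may depend on $K$. The hypotheses give $|g_k|\le C/\sqrt k$ for $k\ge r$. Let $r_j=2^jr$ for $0\le j\le p$, where $p$ is the first index with $r_p\ge n/L$, and let $r_{p+1}=n+1$. Put
$$
g^{(j)}=(g_k)_{r_j\le k<r_{j+1}},\qquad D_j=D_{<r_{j+1}}-D_{<r_j},\qquad T_j=Y+UD_{<r_j}U^T .
$$
Then
$$
\|D_j\|\le Cr_j^{-1/2},\qquad\|D_j\|_F\le C,\qquad|\mathrm{Tr}D_j|\le Cr_j^{1/2}.
$$
The trace bound follows from Cauchy–Schwarz for $j<p$, and from the hypothesis on the sum for $j=p$.

*Conditional mean.* Fix all parameters and condition on $(Uv_k)_{k<r_j}$, which determines $T_j$. Let $Q$ project onto the orthogonal complement of these vectors, and let $N\ge n/2$ be its rank. On the range of $Q$, the matrix $UD_jU^T$ is a Haar conjugate of an $N\times N$ matrix $A$ with the same nonzero eigenvalues as $D_j$. For $i\ne l$, its $(i,l)$ entry therefore has the law of
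$$
Q_{il}\,x^TAx+(Q_{ii}Q_{ll}-Q_{il}^2)^{1/2}\,x^TAy,
$$
where $(x,y)$ is a uniform orthonormal pair in $\mathbb R^N$. The second moments
$$
\mathrm E(x^TAx)^2=\frac{(\mathrm{Tr}A)^2+2\|A\|_F^2}{N(N+2)},\qquad\mathrm E(x^TAy)^2\le\frac{\|A\|_F^2}{N(N-1)}
$$
give $n\mathrm E|x^TAx|\le C\sqrt{r_j}$ and $n\mathrm E|x^TAy|\le C$.

The complementary projection has rank less than $r_j$. Hence the average of $|Q_{il}|$ over $i\ne l$ is at most $C\sqrt{r_j}/n$. Also,
$$
0\le1-(Q_{ii}Q_{ll}-Q_{il}^2)^{1/2}\le2-Q_{ii}-Q_{ll},
$$
and the right side has average at most $2r_j/n$. So replacing $n$ times the entry by $nx^TAy$ costs at most $Cr_j/n$ in $L^1$, on average over $i\neq l$.

Next, realize independent standard Gaussian vectors in $\mathbb R^N$ as $\xi=R_1x$ and $\xi'=R_2y+\xi_0x$. Here $R_1^2\sim\chi^2_N$, $R_2^2\sim\chi^2_{N-1}$ and $\xi_0\sim\mathcal N(0,1)$ are independent of each other and of $(x,y)$. Then
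$$
\mathrm E|\xi^TA\xi'-nx^TAy|\le\mathrm E|R_1R_2-n|\;\mathrm E|x^TAy|+\sqrt n\,\mathrm E|x^TAx|\le C\sqrt{r_j/n}.
$$
Since $\xi^TA\xi'$ has the law of $\zeta(g^{(j)})$, and the terms $i=l$ contribute $O(1/n)$, we obtain
$$
\big|\mathrm E[F(T_{j+1})\mid(Uv_k)_{k<r_j}]-\psi(g^{(j)})F(T_j)\big|\le C\sqrt{r_j/n}.
$$

*Concentration.* The conjugating matrix may be taken in $SO(N)$, because some reflection commutes with $A$. As a function of this matrix, $F(T_{j+1})$ is $2\|A\|$-Lipschitz. By Fact 3, it deviates from its conditional mean by more than $t$ with probability at most $4\exp(-cnr_jt^2)$.

*Uniformity.* The three quantities $F(T_{j+1})$, $F(T_j)$ and $\psi(g^{(j)})$ involve only $Y$ and $(g_k,v_k)_{k<r_{j+1}}$. The supporting intervals can be chosen in at most $n^{r_{j+1}}$ ways. Using the spectral decomposition of $Y$, there remain at most $C\beta nr_{j+1}$ real parameters, each bounded by $n$. The three quantities are $n^C$-Lipschitz in these parameters, uniformly in $U$. Thus a deterministic net of permitted parameter values, of size at most $\exp(C\beta nr_{j+1}L)$, approximates them within $1/n$.

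Take $t=C'(\beta Lr_{j+1}/r_j)^{1/2}$ with $C'$ large. A union bound over the net, $r$ and $j$ shows that, with high probability and uniformly,
$$
|F(T_{j+1})-\psi(g^{(j)})F(T_j)|\le C\sqrt{r_j/n}+C\sqrt{\beta Lr_{j+1}/r_j}.
$$
We have $p\le2L$, $r_p\le2n/L$ and $r_{p+1}/r_p\le2L$. These errors therefore sum to $O(L^{-1/2})$. Since $\psi$ is multiplicative over the pieces and $|\psi|\le1$, telescoping finishes the proof. ∎

### B.3. Commuting matrices

Call $M$ *admissible* if $\|M-U\mathrm{diag}(\nu)U^T\|\le\eta$ for some $\nu$ with $\nu_k-\nu_{k+1}\ge1/n$ for all $k$.

**Lemma 4.** *Let $G$ be symmetric with eigenvalues $g_k$, and suppose it commutes with an admissible $M$. Then some local basis satisfies $\|G-UDU^T\|_F\le3L^{-3}\|G\|_F$, where $D=\sum_kg_kv_kv_k^T$.*

*Proof.* Normalize $\|G\|_F=1$ and put $\tilde G=U^TGU$. Commutation gives $\|[\tilde G,\mathrm{diag}(\nu)]\|_F\le2\eta$, so $\sum(k-l)^2\tilde G_{kl}^2\le4\eta^2n^2$.

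Cut the indices into blocks of length $b$, with a uniformly random shift. A pair $k,l$ is separated with probability at most $|k-l|/b$. By Cauchy–Schwarz, the expected squared mass of $\tilde G$ outside the diagonal blocks is at most $2\eta n/b\le2L^{-6}$. Fix a shift achieving this bound.

The block-diagonal part of $\tilde G$ has a local eigenbasis. By Hoffman–Wielandt, replacing its eigenvalues by the $g_k$ costs at most another $\sqrt2L^{-3}$. ∎

### B.4. Reaching a spectrum exactly

**Lemma 5.** *Let $\mathcal C$ be a compact convex set of symmetric matrices containing $0$. Let $M_0$ be symmetric, let $\mu$ be nonincreasing, and put $d=\mu-\lambda(M_0)$. Suppose that*
$$
\langle g,d\rangle\le\max_{V\in\mathcal C}\langle O\,\mathrm{diag}(g)O^T,V\rangle\tag{B.1}
$$
*for every $M\in M_0+\mathcal C$, every eigenbasis $O$ of $M$, and every $g\in\mathbb R^n$. Then $\mu=\lambda(M_0+V)$ for some $V\in\mathcal C$.*

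*Proof.* Fix $M\in M_0+\mathcal C$ and an eigenbasis $O$. Let $\Pi$ be the orthogonal projection onto the symmetric matrices commuting with $M$. We claim that $E=O\,\mathrm{diag}(d)O^T$ lies in $\Pi(\mathcal C)$.

Otherwise, some $G$ commuting with $M$ has $\langle G,E\rangle>\max_{V\in\mathcal C}\langle G,V\rangle$. Diagonalize $G$ in each eigenspace of $M$, ordering its eigenvalues $g$ there in the same way as $d$. The trace inequality gives $\langle G,E\rangle\le\langle g,d\rangle$, contradicting (B.1).

Choose $V\in\mathcal C$ with $\Pi V=E$. There is an antisymmetric $\Omega$ with $[\Omega,M]=E-V$, and then
$$
e^{s\Omega}(M+sV)e^{-s\Omega}=M+sE+O(s^2).
$$
So $\lambda(M+sV)$ is within $O(s^2)$ of the decreasing rearrangement of $\lambda(M)+sd$.

For $t\in[0,1]$, define the continuous function
$$
f(t)=\min_{V'\in\mathcal C}|\lambda(M_0+tV')-\lambda(M_0)-td|.
$$
For $t<1$, apply the preceding step to a minimizing $M=M_0+tV'$. By convexity, $M+sV\in M_0+(t+s)\mathcal C$. The vector $\lambda(M_0)+(t+s)d$ is nonincreasing, and sorting cannot increase the distance to such a vector. Hence $f(t+s)\le f(t)+O(s^2)$ as $s\downarrow0$. All upper right derivatives of $f$ are nonpositive, so $f(1)\le f(0)=0$. ∎

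When $\mathcal C$ consists of matrices with zero diagonal and $d\in\mathcal H$, it suffices to check (B.1) for $g\in\mathcal H$.

### B.5. Proof of Theorem 1

*The radii.* Cauchy–Schwarz gives $h(g)\le|g|$, with equality at $g=e$. So the circumradius is one.

Given $\xi$, the pair $(\zeta(g),\zeta(e))$ is centered normal with standard deviations $|g\circ\xi|$ and $|e\circ\xi|$. Jointly normal standard variables satisfy $\mathrm E|N_1N_2|\ge2/\pi$. Moreover, $|e\circ\xi|\to1$ in $L^2$, and Jensen's inequality gives $\mathrm E|g\circ\xi|\ge\sqrt{2/\pi}\,|g|$. Therefore
$$
h(g)\ge\big((2/\pi)^{3/2}-o(1)\big)|g| .
$$
If $g$ is the first coordinate vector minus its mean, then $(\zeta(g),\zeta(e))$ converges in law to $(\xi_1\xi_1',N)$, with $N$ an independent standard normal. So $h(g)\to(2/\pi)^{3/2}$, which identifies the inradius.

*The key estimate.* Let $\mathcal C_\varepsilon$ be the set of symmetric $V$ with $|V_{ij}|\le\varepsilon|Z_{ij}|$, and put $\varepsilon_*=n^{-1/2}L^{-11}$. We show that, with high probability,
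$$
\sum_{i,j}|Z_{ij}G_{ij}|=(1+o(1))\sqrt n\,h(g),\qquad G=O\,\mathrm{diag}(g)O^T,\tag{B.2}
$$
uniformly over $M\in Z+\mathcal C_{\varepsilon_*}$, eigenbases $O$ of $M$, and $g\in\mathcal H$.

Work on the event where Lemma 2 holds, $\|Z\|_F\le2\sqrt n$, and $n^{-2}\sum X_{ij}^4\le C$. Require also that Lemma 3 hold with error $o(1)$ for some $K=K_n$ tending slowly to infinity.

Each such $M$ has $\|M-Z\|\le2L^{-11}$, so it is admissible with $\nu=\gamma$. By Weyl's inequality, $E=O\,\mathrm{diag}(e)O^T$ satisfies $\|E-Z/\sqrt n\|_F=o(1)$. Let $|g|=1$. For fixed real $s,t$, the matrix $sG+tE$ is traceless and commutes with $M$. Lemma 4, and Lemma 3 with $r=1$ and $Y=0$, give uniformly
$$
F(sG+tZ/\sqrt n)=\psi(sg+te)+o(1).
$$
The left side is the characteristic function of the empirical law of the pairs $(nG_{ij},X_{ij})$. The main term on the right is that of $(\zeta(g),\zeta(e))$.

Under both laws, the first coordinate has second moment one and the second has bounded fourth moment. Both families are therefore tight, and the product of the coordinates is bounded in $L^{4/3}$. Along any sequence of outcomes and choices of $M,O,g$, the two laws have the same subsequential limits. So their absolute product moments differ by $o(1)$. Since $h(g)\ge1/2$, this proves (B.2).

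*The inclusions.* We have $\max_{V\in\mathcal C_\varepsilon}\langle G,V\rangle=\varepsilon\sum|Z_{ij}G_{ij}|$. Thus (B.2) verifies (B.1) for $M_0=Z$ and every $d\in(1-\delta)\varepsilon\sqrt n\,\mathcal K$. Lemma 5 gives the first inclusion.

For the second, take $V\in\mathcal C_\varepsilon$. The path $t\mapsto\lambda(Z+tV)$ is Lipschitz. For almost every $t$, its derivative is the diagonal of $O_t^TVO_t$ for some eigenbasis $O_t$. Integrating (B.2) gives
$$
\langle g,\lambda(Z+V)-\lambda(Z)\rangle\le(1+\delta)\varepsilon\sqrt n\,h(g)\quad\text{for all }g\in\mathcal H.\qquad∎
$$

### B.6. Proof of Theorem 2

Take $C_0=402$ and put $\rho=|\mu-\lambda(Z)|$. If $\rho\le L^{-12}$, apply Theorem 1 with error $3\rho/\sqrt n$. Otherwise $L^{-12}<\rho\le\sqrt nL^{-C_0}$, and it suffices to treat $\varepsilon=\rho L^{C_0}/\sqrt n$. By Lemma 1, $|\mu-\gamma|\le2\rho$. None of the high-probability events below depends on $\mu$.

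*Step 1: placing the outliers.* Let $\tilde\mu$ be $\mu$ clipped to $[-2,2]$, and let $s=\mu-\tilde\mu$. Both vectors are nonincreasing, and $|s|,|\tilde\mu-\gamma|\le2\rho$.

We claim that $|\tilde\mu-\gamma|_\infty\le\eta_0$. Suppose $\tilde\mu_k>\gamma_k+\eta_0$. The interval $[\gamma_k,\gamma_k+\eta_0/2]\subset[-2,2]$ contains at least $cn\eta_0^{3/2}$ quantiles $\gamma_j$, and each has $\tilde\mu_j-\gamma_j\ge\eta_0/2$. Hence $4\rho^2\ge cn\eta_0^{7/2}$, which is false. The other sign is symmetric.

Let $S=U\mathrm{diag}(s)U^T$ and $V_0=S\circ I/(1-\tau)$. Let $\Pi_r$ and $\Pi'_r$ project onto the first and last $r$ columns of $U$. By monotonicity of $s$, we can write $S=\sum_r(c_r\Pi_r-c_r'\Pi_r')$ with $c_r,c_r'\ge0$. Summation by parts and Cauchy–Schwarz give
$$
\sum_r(c_r+c_r')\sqrt r\le C\sqrt L\,|s|\le C\sqrt L\,\rho .
$$

Each row of $U$ is uniform on the sphere, and a second row is conditionally uniform on the sphere orthogonal to it. Their coordinates and inner products with fixed vectors are sub-Gaussian. So, with high probability, for all $r$ and all $i\ne j$,
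$$
(\Pi_r)_{ii}\le CLr/n,\qquad|(\Pi_r)_{ij}|\le CL\sqrt r/n .
$$
Conditionally on $U$, Fact 2 then gives $\|\Pi_r\circ I/(1-\tau)-\Pi_r\|\le CL\sqrt{r/n}$ for all $r$, with high probability. The same bounds hold for $\Pi_r'$. Summing over $r$, and using $I_{ij}\le\sqrt n|Z_{ij}|/\tau$, we find
$$
\|V_0-S\|\le CL^{3/2}\rho/\sqrt n\le\eta_0,\qquad|(V_0)_{ij}|\le CL^{3/2}\rho\,I_{ij}/n\le\tfrac\varepsilon2|Z_{ij}| .
$$
Also $\|V_0\|_F\le4\rho$.

The matrix $M_0=Z+V_0$ is within $2\eta_0$ of $U\mathrm{diag}(\gamma+s)U^T$ in operator norm. Therefore $d=\mu-\lambda(M_0)\in\mathcal H$ satisfies
$$
|d|_\infty\le3\eta_0,\qquad|d|\le5\rho .
$$

*Step 2: reduction to a dual bound.* Let $\mathcal C=\{V\in\mathcal C_{\varepsilon/2}:\|V\|\le\eta/2\}$. Every matrix in $M_0+\mathcal C$ is admissible, with $\nu=\gamma+s$. It remains to verify (B.1). The support function of an intersection is an infimal convolution, so
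$$
\max_{V\in\mathcal C}\langle G,V\rangle=\inf_{Y=Y^T}\Big\{\frac\varepsilon2\sum_{i,j}|Z_{ij}||G_{ij}-Y_{ij}|+\frac\eta2\|Y\|_*\Big\}.\tag{B.3}
$$

Let $G$ have nonzero eigenvalue vector $g\in\mathcal H$, as in (B.1). Relabel so that $|g_1|\ge\dots\ge|g_n|$. Put $r_0=\lceil\rho^2/\eta_0^2\rceil$, so that $r_0\le n/L^3$ and $\rho\le\eta_0\sqrt{r_0}\le2\rho$. Choose $r\le r_0$ to maximize $\sqrt r\,|g_{\ge r}|$, and scale $g$ so that $|g_{\ge r}|=1$.

For $k\le r_0$ and $j=\lceil k/2\rceil$, we have $(k-j+1)g_k^2\le|g_{\ge j}|^2\le r/j$. Hence
$$
|g_k|\le2\sqrt r/k\qquad(k\le r_0).\tag{B.4}
$$
Splitting the inner product at $r_0$ gives
$$
\langle g,d\rangle\le6\eta_0L\sqrt r+5\rho\sqrt{r/r_0}\le11\eta_0L\sqrt r\le22\rho L.\tag{B.5}
$$

*Step 3: bounding (B.3) from below.* If $\|Y\|_*\ge\sqrt rL^{-3}$, the second term in (B.3) already exceeds $11\eta_0L\sqrt r$.

Otherwise write $Y=Y_1+Y_2$, where $Y_1$ keeps the $\lfloor\beta r\rfloor$ eigenvalues of largest modulus. Then $\|Y_2\|_F\le\|Y\|_*/\sqrt{\beta r}\le1/L$. Split $G=G_1+G_2$ in the same way. By (B.4), $\|G_2\|_F\le C/\sqrt\beta$. Lemma 4 therefore puts $G_2$ within $C/L$, in Frobenius norm, of a matrix $UDU^T$ with the same eigenvalues and a local basis.

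The matrix $G_1-Y_1$ has rank at most $2\beta r$ and Frobenius norm at most $n$. Since $g\in\mathcal H$, (B.4) also gives
$$
\Big|\sum_{k\ge r}g_k\Big|=\Big|\sum_{k<r}g_k\Big|\le2L\sqrt r\le2\sqrt{n/L}.
$$
Lemma 3 thus applies with $K=2$, and yields
$$
|F(G-Y)|\le\psi(g_{\ge r})+o(1)\le2^{-1/2}+o(1).
$$

Since $1-\cos x\le1/32$ for $|x|\le1/4$, at least $n^2/8$ entries satisfy $n|G_{ij}-Y_{ij}|\ge1/4$. By (A.2) and independence, with high probability at most $n^2/16$ entries have $|X_{ij}|<1/20$. The first term in (B.3) is therefore at least $c\varepsilon\sqrt n=c\rho L^{C_0}$, which exceeds $22\rho L$.

In both cases (B.3) dominates (B.5). Lemma 5 gives $V\in\mathcal C$ with $\lambda(Z+V_0+V)=\mu$, and $V_0+V\in\mathcal C_\varepsilon$. ∎

## Appendix C. Proofs of results from Section 3

### C.1. Proof of Proposition 1

Put $V=Z\circ H$. Uniformly in $H$, we have $\|V\|_F=O_p(n^{-1/2})$. Also $\|Z+B\|=O_p(1)$ and $\|(Z+B)^2-Z^2\|_F=O_p(1)$. Expanding the cube gives, uniformly,
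$$
\sqrt{15}(\hat\theta-\theta)=3\langle Z^2,V\rangle+o_p(1).
$$
The largest modulus of the main term is $3\varepsilon_n\sum|Z_{ij}(Z^2)_{ij}|$, attained by the stated $H$.

Apply (B.2) with $M=Z$ and $g_k=\lambda_k(Z)^2-n^{-1}\mathrm{Tr}Z^2$. The shift is harmless because $Z_{ii}=0$. By Lemma 1, $|g|^2/n\to1$, $|g|_\infty=O_p(1)$ and $\langle g,e\rangle=o_p(\sqrt n)$. The central limit theorem shows that $\zeta(g/|g|)$ and $\zeta(e)$ are asymptotically independent standard normals. Hence $h(g)/\sqrt n\to2/\pi$, and the sum equals $(2/\pi+o_p(1))n$. ∎

### C.2. Proof of Theorem 3

The main step is a variance bound that needs no convexity.

**Lemma 6.** *Under $H_0$, for every nonempty $\mathcal A\subset\mathcal W$, the variable $f=(1+n\,\mathrm{dist}(\lambda(Z),\mathcal A)^2)^{1/2}$ has variance at most $C$.*

*Proof.* We may take $\mathcal A$ closed. Resampling one weight of group $u$ at the pair $\{i,j\}$ replaces $Z$ by $Z'=Z+tE$. Here $E$ has ones at $(i,j)$ and $(j,i)$, and zeros elsewhere. Since $|t|\le m_u^{-1}(nv_{ij})^{-1/2}$,
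$$
t^2\le\frac C{nm},\qquad\sum_{\text{weights at }\{i,j\}}t^2\le\frac Cn.\tag{C.1}
$$
We apply Fact 4. Let $\delta=a/20$, and use Lemma 1 with $D=3$. The function $f$ is $\sqrt n$-Lipschitz in $Z$, so $\sum(f'-f)^2\le Cn^2$ always. The exceptional event of Lemma 1 therefore contributes $o(1)$. From now on, work outside it.

Write $\lambda=\lambda(Z)$ and $w=\lceil n^{2\delta}\rceil$. For $|k-l|>w$, summing (A.1) over $w$ steps from $k$ gives
$$
|\gamma_k-\gamma_l|\ge cw^{2/3}n^{-2/3}\hat k^{-1/3},
$$
and likewise with $\hat l$. This dominates the errors in Lemma 1, so $|\lambda_k-\lambda_l|\ge|k-l|/n$.

Let $O$ be an eigenbasis of $Z$. The entries of $\tilde E=O^TEO$ are at most $2n^{2\delta-1}$ in modulus. Split $\tilde E=E_{\rm near}+E_{\rm far}$ according to whether $|k-l|\le w$. We remove the far part by a rotation, as in Schrieffer and Wolff (1966). Define the antisymmetric matrix
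$$
\Omega_{kl}=\frac{t\tilde E_{kl}}{\lambda_k-\lambda_l}\,\mathbf 1\{|k-l|>w\}.
$$
Its absolute row sums are at most $\kappa=C|t|n^{2\delta}L=o(1)$. Thus taking a commutator with $\Omega$ multiplies the largest entry of a matrix by at most $2\kappa$. With $\Lambda=\mathrm{diag}(\lambda)$, we have $[\Omega,\Lambda]=-tE_{\rm far}$. The commutator series now gives
$$
e^\Omega(\Lambda+t\tilde E)e^{-\Omega}=\Lambda+tE_{\rm near}+R,\qquad\max_{k,l}|R_{kl}|\le Ct^2n^{4\delta-1}L .
$$

Let $\mu$ be a point of $\mathcal A$ nearest to $\lambda$, and put $d=\lambda-\mu$. By Hoffman–Wielandt,
$$
\mathrm{dist}(\lambda(Z'),\mathcal A)^2\le|d|^2+2t\langle d,\mathrm{diag}\,\tilde E\rangle+2|d|\,|\mathrm{diag}\,R|+\|tE_{\rm near}+R\|_F^2 .
$$
Let $G=O\,\mathrm{diag}(d/|d|)O^T$, or $G=0$ if $d=0$. This matrix does not depend on the resampled weight, and $\|G\|_F\le1$. Using $f'-f\le(f'^2-f^2)/(2f)$ and $f\ge\max(1,\sqrt n|d|)$, we get
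$$
\begin{aligned}
f'-f&\le2\sqrt n\,|tG_{ij}|+\sqrt n\,|\mathrm{diag}\,R|+\tfrac n2\|tE_{\rm near}+R\|_F^2\\
&\le2\sqrt n\,|tG_{ij}|+t^2n^{9\delta}.
\end{aligned}
$$
The last line uses $\|E_{\rm near}\|_F^2\le Cn^{6\delta-1}$ and $nt^2\le C$. By (C.1), summing over all weights gives
$$
\sum(f'-f)_+^2\le C\|G\|_F^2+Cn^{18\delta}/m\le C.\qquad∎
$$

To prove the theorem, take $\mathcal A=\{\phi_n\ge u\}$. Then $f=1$ with probability at least some $c>0$, so $c(\mathrm Ef-1)^2\le\mathrm{Var}f\le C$. Consequently,
$$
\mathrm{dist}(\lambda(Z),\mathcal A)=O_p(n^{-1/2}).
$$
Let $\varepsilon'_n=\min(\varepsilon_n,n^{-1/2}L^{-11})$. By Theorem 1, with high probability $\mathcal R(\varepsilon_n)$ contains every point of $\mathcal W$ within $\varepsilon_n'\sqrt n/2$ of $\lambda(Z)$. Since $n\varepsilon_n'\to\infty$, it meets $\mathcal A$ with high probability. Hence $S_n(\varepsilon_n)\ge u-o(1)$. ∎

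### C.3. Proofs of Theorem 4 and Corollary 1

Under $H_0$, Lemma 1 gives $|\lambda(Z)-\gamma|=o_p(\varepsilon_n\sqrt nL^{-C_0})$. By Theorem 2, the deterministic set in (i) lies in $\mathcal R(\varepsilon_n)$ with high probability. The supremum of $\phi_n$ over this set is therefore at most $S_n(\varepsilon_n)+o(1)$. For $\varepsilon_n\le n^{-1/2}L^{-11}$, use Theorem 1 instead, noting that $(2/\pi)^{3/2}>1/2$.

For (ii), let $\rho=|\lambda(Z)-\gamma|$. Hoffman–Wielandt gives
$$
|\lambda(\hat Z)-\lambda(Z)|\le\varepsilon_n\|Z\|_F\le\varepsilon_n(|\gamma|+\rho).
$$
Under $H_0$ we have $\rho=o_p(\varepsilon_n\sqrt n)$, which proves $S_n(\varepsilon_n)\to0$. If $\rho\ge7\varepsilon_n\sqrt n$, then
$$
|\lambda(\hat Z)-\gamma|\ge\rho/2-\varepsilon_n|\gamma|>2\varepsilon_n\sqrt n .
$$

For the corollary, $v_{ij}\ge\sigma_0^2/m$ gives $\|\mathrm EZ\|_F\le\sigma_0^{-1}\sqrt nL^{-C_0-3/2}$. Apply Lemma 1 to $Z-\mathrm EZ$, and then Hoffman–Wielandt. With high probability under the alternative,
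$$
|\lambda(Z)-\gamma|\le\tfrac12\sqrt nL^{-C_0-1}.
$$
Part (i) with $\varepsilon_n=1/L$ bounds the asymptotic power by $\alpha$. ∎
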